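# Approximating Steiner trees and forests with vanishing error, in subexponential time and polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-space $(1+\epsilon)$-approximation for MIN STEINER TREE in undirected graphs with $k$ terminals and arbitrary nonnegative edge costs. Its running time is $O^*(2^{O(\eta k)})$, where $\eta=(\log\log k)^5\min\{\epsilon^{-1}(\log k)^{-1/2},(\epsilon\log k)^{-1/5}\}$. This is subexponential in $k$ for every fixed $\epsilon$, and even for $\epsilon=(\log k)^{-a}$ with any constant $a<1$. The same bound, with $\epsilon^2$ in place of $\epsilon$, holds for MIN STEINER FOREST.

## 1 Introduction

Unless P = NP, a ratio close to 1 for MIN STEINER TREE requires superpolynomial time. Boria, Bourgeois, Escoffier and Paschos [4] asked how much of the time of an exact algorithm can then be saved. For $k$ terminals, bounded costs and $\epsilon\le 1/5$, they obtained ratio $1+\epsilon$ in time $O^*(2^{(1-\epsilon/3)k})$ and polynomial space. The base of this bound returns to 2 as the error decreases, which raises two questions:

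- Can the exponent be lowered to $o(k)$ while the space remains polynomial?
- If so, how fast may $\epsilon$ tend to 0 with $k$?

In MIN STEINER FOREST we are given an undirected graph $G=(V,E)$, nonnegative integer edge costs $c$ written in binary, and a set of pairs of vertices. We look for a cheapest edge set connecting each pair. The vertices occurring in the pairs form the set $S$ of *terminals*. The connected components of the graph formed by the pairs are the *classes*. MIN STEINER TREE is the case of a single class. By taking shortest paths, we assume that $G$ is complete and metric.

In polynomial time, MIN STEINER TREE is approximable within $\ln 4+\epsilon$ [5], a ratio recently improved [18], and it is NP-hard to approximate within $96/95$ [7]. It is solvable exactly in polynomial space, in time $O^*(2^k)$ for bounded costs [16] and $O^*(2^{O(k)})$ for arbitrary costs [10]. For ratio $1+\epsilon$, the survey [9] records the time $O^*(2^{(1-\epsilon/2)k})$ in the unweighted case.

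The refutations of the Exponential Time Hypothesis [8, 17] (see also [11]) have led to several subexponential algorithms. Hajiaghayi and Mittal [13] solve MIN STEINER TREE, for costs of at most $|V|^{1-\delta}$ bits, in time subexponential in the number of *vertices*. An exact algorithm subexponential in $k$ is derived in [19], for unit costs, from the assumption FPT = W[1]. SET COVER on $k$ elements is subexponential when the sets have size $o(\sqrt{\log k})$ [14], and even $o(\log k)$ [6]. The usual way to split a Steiner tree into small sets is that of Borchers and Du [3]. It needs sets of size $2^{\Theta(1/\epsilon)}$, which exceed these limits once $\epsilon$ is much smaller than $1/\log\log k$. It also leaves the connectivity of the solution to be enforced.

In this article we answer the first question positively, and we show that $\epsilon$ may be almost as small as $1/\log k$. For $k\ge3$, put
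$$L=\lceil\log k\rceil,\qquad \lambda=\lceil\log L\rceil,\qquad \eta(k,\epsilon)=\lambda^5\min\Big\{\frac1{\epsilon\sqrt L},\ \frac1{(\epsilon L)^{1/5}}\Big\}.$$
We obtain ratio $1+\epsilon$, deterministically and in polynomial space, in time $O^*(2^{O(k\,\eta(k,\epsilon))})$ for MIN STEINER TREE (Proposition 3) and $O^*(2^{O(k\,\eta(k,\epsilon^2))})$ for MIN STEINER FOREST (Proposition 4). We claim no improvement for $\epsilon=O(1/\log k)$.

Section 2 contains the main new idea. We cut a path through the terminals into short groups and buy a small fraction of them. After a subexponential number of guesses, a partition problem without connectivity constraints remains. For trees, each of its sets either lies in a known region or meets only $O(\lambda/\epsilon)$ groups. Section 3 solves this problem by extending the sparsification of [6, 14] and the algebraic method of [17]. We prove the versions that we need, so no result of these preprints is assumed. Section 4 assembles the algorithms.

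Throughout, $n=|V|$, $k=|S|$, and logarithms are binary. The notation $O^*$ hides a polynomial of absolute degree in the input length. For $Y\subseteq V$, $\mathrm{st}(Y)$ is the minimum cost of a tree containing $Y$. We use three published results.

- **Fact 1** [10]. A tree of cost $\mathrm{st}(Y)$ containing $Y$ can be computed deterministically in time $O^*(2^{O(|Y|)})$ and polynomial space.
- **Fact 2** [3]. For every $j\ge2$, there is a connected hypergraph on $Y$ whose hyperedges $X$ have size at most $j$ and satisfy $\sum_X\mathrm{st}(X)\le(1+1/\lfloor\log j\rfloor)\,\mathrm{st}(Y)$.
- **Fact 3** [2]. Given $\delta>0$ and an instance of MIN STEINER FOREST, one can in polynomial time partition the pairs into subinstances, and find a tree $T_i$ spanning the terminals of each, so that $\sum_i c(T_i)\le(4/\delta+2)\,\mathrm{opt}$ and $\sum_i\mathrm{opt}_i\le(1+\delta)\,\mathrm{opt}$.

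## 2 Reducing to a partition problem

In Sections 2 and 3, $k$ exceeds a suitable absolute constant. We are given an instance of MIN STEINER FOREST and a path $\pi$ with vertex set $S$ and cost $w>0$. Thus $\mathrm{opt}\le w$. We are also given a rational $p$ with $\lambda^3/L\le p\le1$. Set
$$M=L^4,\qquad \Delta=3\lceil4\lambda/p\rceil .$$
Then $\Delta=O(\lambda/p)$ and $\Delta\lambda\le L$. Cut $\pi$ into $\lceil k/M\rceil$ disjoint subpaths of at most $M$ terminals, called *groups*. A *piece* is a nonempty set of terminals that meets at most $\Delta$ groups.

### 2.1 GROUPED PARTITION

An instance of GROUPED PARTITION has at most $k$ *slots*. Slot $i$ has a *scope* $A_i\subseteq S$, and
$$|A_i|\le k^{3/5},\qquad \sum_i|A_i|\le10\Delta k,\qquad\text{each terminal lies in at most $M$ scopes.}\tag{1}$$
An oracle gives a cost $\kappa(X)$ for each piece $X$ and a cost $\kappa_i(X)$ for each $X\subseteq A_i$. Costs may be infinite. A solution consists of one set $X_i\subseteq A_i$ per slot, possibly empty, and a family $\mathcal X$ of pieces, such that every terminal lies in exactly one of these sets. Its cost is $\sum_i\kappa_i(X_i)+\sum_{X\in\mathcal X}\kappa(X)$.

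Our instances come from *plans*. A plan consists of:

- an edge set $E_0$;
- at most $k$ slots with scopes satisfying (1), each with a nonempty set $Z_i\subseteq V$ of at most $k^{3/5}$ *portals*;
- a map $\tau:S\to S$.

The *core* of the plan is the graph on $V$ formed by $E_0$ and a clique on each $Z_i$. For a component $C$ of the core, let $S_C$ be the union of the classes $K$ with $\tau(K)\subseteq C$. We define:

- $\kappa_i(X)=\mathrm{st}(X\cup Z_i)$ if $X\subseteq S_C$, where $C$ is the component containing $Z_i$;
- $\kappa(X)=\mathrm{st}(X)$ if $X$ is a union of classes, or if $X\subseteq S_C$ and $X\cap C\ne\emptyset$ for some component $C$.

All other costs are infinite. By Fact 1, a cost is evaluated in time $O^*(2^{O(k^{3/5})})$ and polynomial space.

**Lemma 1** *For any plan and any solution of finite cost $\gamma$, the union of $E_0$ with optimal trees for the sets $X_i\cup Z_i$ and $X\in\mathcal X$ connects every class. It costs at most $c(E_0)+\gamma$.*

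*Proof.* The bound on the cost is immediate, and the union connects each component of the core. Let $K$ be a class. If $K$ meets a member of $\mathcal X$ that is a union of classes, it lies in that member and is connected. Otherwise each $x\in K$ is connected to a component $C$ with $x\in S_C$. This component contains $\tau(K)$, so it is the same for all $x\in K$. □

### 2.2 Finding a good plan

We begin with a coloured variant of the tree decomposition in [4, Lemma 1].

**Lemma 2** *Let $F$ be a forest of maximum degree at most 3 in which each vertex has at most one colour, and let $a\ge1$ be an integer. One can delete edges so that every component has at most $3a$ colours, and every component that is not a whole tree of $F$ has at least $a$ colours.*

*Proof.* Root each tree at a vertex of degree at most 1 and process it bottom-up. Whenever the current subtree of a vertex has at least $a$ colours, delete the edge to its parent. Each component then has at most $2(a-1)+1$ colours, and only that of the root can have fewer than $a$. If it does and is not the whole tree, restore one deleted edge incident with it. □

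The next proof buys a random part of a known solution, in the spirit of sample-and-augment algorithms [12]. Randomness is used only to show that a good plan exists.

**Lemma 3** *Suppose that $n\le2^{k^{1/3}}$. In time $O^*(2^{O(k/L)})$ and polynomial space, one can enumerate plans, one of which has a solution of cost $\gamma$ with*
$$c(E_0)+\gamma\le\mathrm{opt}+4pw .$$
*Every set of this solution is nonempty and costs at most $w$.*

*Proof.* Let $F$ be an optimal forest in which each tree contains a terminal. Replace each vertex of degree above 3 by a path of copies joined by edges of cost 0, so that all degrees are at most 3. Only one copy of a terminal counts as a terminal. When a copy is used in the plan, it stands for the original vertex.

*Cells.* Apply Lemma 2 with one colour per terminal and $a=\lceil\sqrt k\rceil$. This deletes a set $E_1$ of at most $\sqrt k$ edges. Apply it again to $F-E_1$, with one colour per group and $a=\Delta/3$, and let $E_2$ be the set of deleted edges. The components of $F-E_1-E_2$ are called *cells*. Each meets at most $\Delta$ groups.

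A cell is *closed* if it is a whole tree of $F$, and *open* otherwise. An open cell meets at least $\Delta/3$ groups. This follows from the second application of Lemma 2, unless the cell is a whole tree of $F-E_1$. In that case it would contain at least $\sqrt k>\Delta M$ terminals, which is impossible.

*Hubs.* Make each group a *hub* independently with probability $p$. Call an open cell *bad* if it meets no hub. This has probability at most $e^{-p\Delta/3}\le1/M$, and there are at most $k$ open cells. By Markov's inequality, we can fix the hubs so that their paths cost at most $3pw$ in total and at most $3k/M$ cells are bad. The number of hubs plus the number of bad cells is then at most $m=5k/M$.

Let $\Gamma$ be the multigraph whose nodes are the hubs and the open cells. Each edge of $E_1\cup E_2$ joins two cells in $\Gamma$. Each terminal common to an open cell and a hub gives an edge between them. Every component of $\Gamma$ contains a hub or a bad cell, so there are at most $m$ components.

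*Merging components.* List the terminals of the open cells in the order of $\pi$. A *change* is a pair of consecutive terminals of this list whose cells lie in different components of $\Gamma$. The subpaths of $\pi$ between consecutive terminals are edge-disjoint. So if there are more than $m/p$ changes, one of them, say $(x,y)$, has $c(x,y)\le pw/m$.

In that case add $xy$ to a set $E_3$, and add it to $\Gamma$ as an edge between the two cells. Repeat as long as possible. Each step merges two components, so $c(E_3)\le pw$. At the end there are at most $m/p$ changes.

*Slots.* For each open cell that is not bad, choose one edge of $\Gamma$ to a hub. These edges form a forest on the nodes of $\Gamma$ with at most $m$ components. Extend it to a maximal forest $\Gamma'$ of $\Gamma$ by adding at most $m$ edges, called *links*.

A cell incident with a link is *exceptional*. There are at most $2m$ exceptional cells. They include the bad cells, since no open cell is isolated in $\Gamma$. Every other open cell is a leaf of $\Gamma'$ attached to a hub.

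Glue the exceptional cells along the links that belong to $E_2$, and create a slot $i$ for each resulting subtree $F_i$. Its scope $A_i$ is the union of the groups that $F_i$ meets. Its portals are:

- the terminals of $F_i$ that define an edge of $\Gamma'$ to a hub;
- the endpoints in $F_i$ of links from $E_1\cup E_3$;
- one arbitrary terminal of $F_i$.

Each $F_i$ lies in a tree of $F-E_1$, so it has at most $3\lceil\sqrt k\rceil$ terminals. Together with $|E_1|\le\sqrt k$, this gives $|A_i|,|Z_i|\le k^{3/5}$. Also $\sum_i|A_i|\le2m\Delta M=10\Delta k$, and a group meets at most $M$ of the disjoint trees $F_i$. Thus (1) holds.

Let $E_0$ consist of the paths of the hubs and the links from $E_1\cup E_3$. Removing the non-exceptional cells, which are leaves, keeps each tree of $\Gamma'$ connected. Each remaining edge either lies inside some $F_i$, or is an edge of $E_0$ between portals, or corresponds to a portal in a hub. Hence the hubs and portals of one component of $\Gamma$ lie in one component of the core.

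For each component of $\Gamma$, choose a terminal in one of its hubs or among its portals. Let $\tau$ send all the terminals of its cells to this terminal. Since there are at most $m/p$ changes, $\tau$ extends to a map on $S$ that is constant on each of at most $m/p+1$ intervals covering $\pi$.

*The solution.* Let $X_i$ be the terminal set of $F_i$, and let $\mathcal X$ consist of the terminal sets of the non-exceptional cells. The terminal set of a closed cell is a union of classes. A class that meets an open cell lies in one tree of $F$, all of whose cells are open and in one component of $\Gamma$. So the class is contained in $S_C$ for the corresponding component $C$ of the core. A non-exceptional open cell meets this component $C$ through its hub.

Consequently each set costs at most as much as the subtree it comes from, and thus at most $w$. These subtrees are edge-disjoint and avoid $E_1$. Therefore $c(E_0)+\gamma\le c(F)+3pw+pw$.

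*Enumeration.* The plan is described by $O(m\Delta+m/p)$ numbers of $O(L)$ bits, which name terminals, groups and slots, and by $O(\sqrt k)$ names of arbitrary vertices, which come from $E_1$. This takes $O(k/L^2+k^{5/6})=O(k/L)$ bits. We run through all strings of this length and keep those that describe a plan. □

## 3 Solving the partition problem

In this section, the finite costs of GROUPED PARTITION are integers between 0 and $k^2$. An oracle call counts as one step.

### 3.1 Listing candidate pieces

We use canonical optimal solutions, as in [6, 14]. Order the subsets of $S$ lexicographically. Compare two families of sets first by total cost. In case of a tie, prefer the family containing the first set of their symmetric difference.

Let $\mathrm{Can}(Y)$ be the best partition of $Y$ into sets of finite cost $\kappa$, if there is one. The comparison is unaffected when the same new sets are added to both families. So every subfamily $\mathcal A$ of $\mathrm{Can}(Y)$ equals $\mathrm{Can}(\bigcup\mathcal A)$.

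**Lemma 4** *For any $Y\subseteq S$ and any cost oracle on sets, $\mathrm{Can}(Y)$ can be computed in time $O^*(2^{O(|Y|)})$ and polynomial space.*

*Proof.* A partition of a nonempty set $Y$ consists of one set and two subfamilies, each covering at most $|Y|/2$ elements. Try the at most $3^{|Y|}$ corresponding splits of $Y$, and recurse on the two parts. The number of calls satisfies $T(y)\le3^y(2T(\lfloor y/2\rfloor)+1)$. □

Assume that the instance has a solution of finite cost, and fix an optimal one whose family of pieces $\mathcal X^*$ is canonical. A piece may have many more than $\log k$ terminals, so we need a sparsification that accounts for the size of each set. Put $B=2L^2$.

**Lemma 5** *One can enumerate descriptions of $2^{O(k\lambda/L)}$ families $\mathcal L$ of pieces, one of which contains $\mathcal X^*$, and each of which satisfies*
$$\sum_{X\in\mathcal L}|X|\,B^{-|X|}\le k.\tag{2}$$
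*The enumeration and each membership test take time $2^{O(k\lambda/L)}$ and polynomial space.*

*Proof.* Let $\ell=\lceil k/L\rceil$ and $\mathcal H=\{\mathrm{Can}(Y):|Y|\le2\ell\}$. The number of such sets $Y$ is at most $(eL/2)^{2\ell}\le B^\ell$. Let $d(\mathcal A)$ be the number of members of $\mathcal H$ that contain the family $\mathcal A$. For $\mathcal A\in\mathcal H$, define
$$\mathcal L(\mathcal A)=\{X:\ d(\mathcal A\cup\{X\})\ge B^{-|X|}d(\mathcal A)\}.$$
Note that $\mathcal A\subseteq\mathcal L(\mathcal A)$. Double counting gives $\sum_X|X|\,d(\mathcal A\cup\{X\})\le2\ell\,d(\mathcal A)$, which implies (2). Lemma 4 allows us to run through $\mathcal H$, and so to compute $d$, within the stated bounds.

Start with $\mathcal A=\emptyset$. While some $X\in\mathcal X^*$ is outside $\mathcal L(\mathcal A)$, add it to $\mathcal A$. After each addition, $d(\mathcal A)<B^{\ell-|\bigcup\mathcal A|}$. Suppose that $|\bigcup\mathcal A|$ reaches $\ell$. At the first such moment it is at most $\ell+\Delta M\le2\ell$. Then $\mathcal A\in\mathcal H$, so $d(\mathcal A)\ge1$, a contradiction. The process therefore stops earlier, with $\mathcal A\in\mathcal H$ and $\mathcal X^*\subseteq\mathcal L(\mathcal A)$. □

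### 3.2 Extracting a coefficient

The idea behind the next two lemmas is due to OpenAI [17]; see its descriptions in [6, 11]. A translation of the hypercube is replaced by short moves plus a correction of low rank, by an interpolation like the one used for matrix rigidity in [1]. What we add is the simultaneous treatment of two families of factors of very different sizes.

**Lemma 6** *Let $W$ be a set of variables, let $h:W\to\{0,1\}^Q$, and let $t=2^Q$. For $a\in\{0,1\}^Q$, let $U_a\subseteq W$ satisfy $|U_a\cap h^{-1}(b)|\le K$ for all $b$. Let $0<\theta<1$, and let $R\ge\sqrt{2Q\ln(2/\theta)}$ be an integer. Then there are at most $\theta t^2K$ linear forms, called shared, such that every $x\in U_a$ is a rational linear combination of:*

- *variables $x'$ with $h(x')$ at Hamming distance at most $R$ from $a$;*
- *shared forms.*

*These combinations can be computed in time polynomial in $t$ and $|W|$.*

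*Proof.* Write $\chi_v(y)=(-1)^{v\cdot y}$, where $v\cdot y$ is the integer scalar product. Fix $v\in\{0,1\}^Q$. Interpolate a polynomial $g$ of degree at most $R$ with $g(j)=(-1)^j$ for all integers $j\in[0,Q]$ within $R/2$ of $|v|/2$. By Hoeffding's inequality, $g(v\cdot y)\ne\chi_v(y)$ for at most $2e^{-R^2/(2Q)}t\le\theta t$ points $y$. Since $g(v\cdot y)$ has degree at most $R$ in the bits of $y$, it has an expansion $\sum_{|v'|\le R}\gamma_{v'}\chi_{v'}(y)$.

Fix also a positive integer $i\le\min(K,|W|)$. Let $\xi_b$ be the $i$-th variable of $U_{b\oplus v}\cap h^{-1}(b)$, or 0 if there is none. Put $\hat\xi(y)=\sum_b\chi_b(y)\xi_b$. Fourier inversion gives
$$\xi_{a\oplus v}=\sum_{|v'|\le R}\gamma_{v'}\,\xi_{a\oplus v'}+\frac1t\sum_y\chi_a(y)\big(\chi_v(y)-g(v\cdot y)\big)\hat\xi(y).$$
At most $\theta t$ forms $\hat\xi(y)$ occur in the last sum, and they do not depend on $a$. Declare them shared. Every $x\in U_a$ equals $\xi_{a\oplus v}$ for one of the at most $tK$ choices of $(v,i)$. □

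From now on, $r=10\lambda$.

**Lemma 7** *Let $k\le N\le k^2$ and $1\le D\le k^4$. Let $s$ be a positive multiple of $r$, and let $Q$ be a multiple of $s$ with $L/12\le Q\le L/6$. Consider multilinear polynomials $\Phi_a$, $a\in\{0,1\}^Q$, and $\Psi_e$, $e\in\{0,1\}^s$, in a set $W$ of at most $N$ variables. Their coefficients are integers of $k^{O(1)}$ bits, given by an oracle. Suppose that:*

- *$\Phi_a$ has degree at most $L^8N/2^Q$ and uses only a given set $U_a$ of at most $DN/2^Q$ variables;*
- *$\Psi_e$ uses only a given set $U'_e$ of at most $L^8N/2^s$ variables.*

*Then the coefficient of $\prod_{x\in W}x$ in $\prod_a\Phi_a\prod_e\Psi_e$ can be computed in polynomial space and time*
$$2^{O\left(N\lambda^2\left(\sqrt{(\lambda+\log D)/L}\,+\,\sqrt{\lambda/s}\right)\right)}.$$

*Proof.* Put $t=2^Q$, and write $[Y]P$ for the coefficient of $\prod_{x\in Y}x$ in $P$.

*Placing the variables.* Draw $h:W\to\{0,1\}^Q$ from a pairwise independent family of polynomial size. Let $U$ range over $W$, the $U_a$ and the $U'_e$. Then
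$$\mathbb E\sum_{U,b}\big(|U\cap h^{-1}(b)|-|U|/t\big)^2\le\sum_U|U|\le3tN\le(N/t^2)^2 .$$
By trying the whole family, we find $h$ with $|U\cap h^{-1}(b)|\le|U|/t+N/t^2$ for all $U$ and $b$.

Split the $Q$ coordinates into *blocks* of length $s$, and each block into *windows* of length $r$. Let $h_j$ be the projection of $h$ on block $j$. Then
$$|U_a\cap h^{-1}(b)|\le2DN/t^2,\qquad|U'_e\cap h_j^{-1}(b)|\le2L^8N/4^s .$$

Apply Lemma 6 to $h$ and the $U_a$, with $\theta=1/(2D4^rL^2)$. For each $j$, apply it also to $h_j$ and the $U'_e$, with $\theta=1/(2\cdot4^rL^{10})$. Each application gives at most $N/(4^rL^2)$ shared forms. The radii can be taken to be
$$R=O\big(\sqrt{Q(\lambda+\log D)}\big)\quad\text{and}\quad R'=O\big(\sqrt{s\lambda}\big).$$
In the resulting combinations, call the terms of the first kind *direct*.

*Choosing a window.* In each $\Phi_a$, replace every variable by its combination. This does not change the polynomial. Then multiply each direct term $x'$ by a marker $y_\omega$ for every window $\omega$ on which $h(x')$ and $a$ differ. Let $\Phi^\alpha$ be the coefficient of $y^\alpha$ in the resulting product. Setting all markers to 1 shows that $\prod_a\Phi_a=\sum_\alpha\Phi^\alpha$.

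All substituted forms are homogeneous and linear in $W$, and each term carries at most $R$ markers. Hence only the $\alpha$ with $|\alpha|\le RN$ contribute to a monomial of degree at most $N$. For each such $\alpha$, choose a block $j(\alpha)$ on whose windows the entries of $\alpha$ sum to at most $RNs/Q$.

Treat the $\Psi_e$ in the same way, using $h_j$ and new markers for the windows of block $j$. For every $j$ this gives $\prod_e\Psi_e=\sum_\beta\Psi^{j,\beta}$. The required coefficient is therefore
$$\sum_{|\alpha|\le RN}\ \sum_{|\beta|\le R'N}[W]\big(\Phi^\alpha\,\Psi^{j(\alpha),\beta}\big).\tag{3}$$
This sum has $2^{O(L^2)}$ terms. Fix one of them. The block $j=j(\alpha)$ has $s/r$ windows, so one of them, $\omega$, satisfies
$$\alpha_\omega+\beta_\omega\le q:=\lceil Nr(R/Q+R'/s)\rceil .$$

*Separating the term.* For $d\in\{0,1\}^r$, let $W_d$ be the set of variables $x$ such that $h(x)$ equals $d$ on $\omega$. Then $|W_d|\le2N/2^r$. Let $G_d$ be the product of the marked polynomials $\Phi_a$ and $\Psi_e$ whose indices equal $d$ on $\omega$, where $e$ is read in block $j$. In the combinations used in $G_d$, make two replacements:

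- a direct term $x'\notin W_d$ becomes a new variable $z_{d,x'}$, which stands for $x'$;
- a shared form $f$ becomes $\sum_{d'}z_{d,f,d'}$, where $z_{d,f,d'}$ stands for the part of $f$ supported on $W_{d'}$.

Now $G_d$ involves only $W_d$, the markers and its own variables $z_{d,\cdot}$. Each $z$ stands for a linear form supported on a single set $W_{d'}$.

Choose for each $d$ a monomial $\mu_d$ in the markers and the $z_{d,\cdot}$. Let $G_{d,\mu_d}$ be its coefficient in $G_d$, a polynomial in $W_d$. Let $H_d$ be the product of those forms supported on $W_d$ for which the variables $z$ of $\prod_{d'}\mu_{d'}$ stand, with multiplicity. Substituting back shows that the fixed term of (3) equals
$$\sum_{(\mu_d)}\ \prod_d\,[W_d]\big(G_{d,\mu_d}H_d\big).\tag{4}$$
Here the marker exponents of the $\mu_d$ must add up to $(\alpha,\beta)$, and we may assume that the total degree in the $z$ is at most $N$.

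*Running time.* The variables $z_{d,x'}$ occur exactly in the terms carrying a marker of $\omega$. So their total degree in a nonzero term of (4) is at most $q$. There are at most $2^rN$ such variables and $q\ge N/L$, which leaves $\binom{2^rN+q}{q}=2^{O(q\lambda)}$ choices for their exponents. There are at most $2N/L^2$ variables $z_{d,f,d'}$, which gives $2^{O(N/L)}$ choices. The marker exponents give $2^{O(2^rL^2)}=2^{O(L^{12})}$ choices.

We compute each factor of (4) by expanding it term by term. The polynomials that make up $G_d$ have degree bounds summing to at most $2L^8N/2^r\le2N/L^2$. The factor vanishes unless $H_d$ has degree at most $|W_d|\le2N/L^2$. Each unit of degree offers $k^{O(1)}$ choices, so there are $2^{O(N/L)}$ terms.

The total time is $2^{O(q\lambda+N/L)}$, which is the stated bound. All sums are accumulated one term at a time. The rational numbers involved have a common denominator of polynomial length, and numerators of polynomial length. Hence the space is polynomial. □

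### 3.3 Two encodings

**Proposition 1** *When its finite costs are integers in $[0,k^2]$,* GROUPED PARTITION *can be solved deterministically in polynomial space:*

- *in time $2^{O(k\Delta\lambda^{7/2}/\sqrt L)}$;*
- *in time $2^{O(k\lambda^2(\Delta\lambda/L)^{1/5})}$.*

*Proof.* It is enough to compute the optimal value. By making costs infinite, we can force a terminal to lie in a given slot, or in a piece with a given first terminal. So $O(k^2)$ computations of the value determine an optimal solution.

Let $\zeta=2^{k^2}$, with $\zeta^\infty=0$. Both algorithms try every family $\mathcal L$ of Lemma 5 and make further guesses. For each guess they compute a sum of terms $\zeta^\gamma$, where each $\gamma$ is the cost of a solution. There will be at most $(2k^2)^k<\zeta$ terms, so the lowest nonzero digit in base $\zeta$ gives the least $\gamma$. For the right guess, the fixed optimal solution contributes a term.

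**First bound.** Take $s=Q$, a multiple of $r$ in $[L/12,L/6]$, and let $t=2^Q$. Distribute the groups among $t$ *bins* of at most $2k/t$ terminals. Distribute the slots greedily so that the scopes of each bin have total size at most $2Mk/t$; this is possible by (1).

Let $\mathcal L_{ab}$ consist of the pieces of $\mathcal L$ that have their first terminal in bin $a$ and meet bin $b$. Guess the total size $n_{ab}$ of the pieces of $\mathcal X^*\cap\mathcal L_{ab}$, for all $a$ and $b$. There are at most $(k+1)^{t^2}=2^{O(k^{1/3}L)}$ guesses. A piece meets at most $\Delta$ bins and has at most $\Delta M$ terminals, and at most $2k/t$ pieces of $\mathcal X^*$ meet a given bin. We may thus require
$$\sum_{a,b}n_{ab}\le\Delta k,\qquad\sum_b(n_{ab}+n_{ba})\le4\Delta^2Mk/t\quad\text{for all }a.\tag{5}$$

Let $\Omega_{ab}$ be the set of families of disjoint members of $\mathcal L_{ab}$ with total size $n_{ab}$. Discard the guess if one of these sets is empty. We have
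$$|\Omega_{ab}|\le(2k)^{n_{ab}},\qquad|\Omega_{ab}|\le B^{n_{ab}}\prod_{X\in\mathcal L_{ab}}\big(1+B^{-|X|}\big).$$
A piece $X$ lies in at most $|X|$ families $\mathcal L_{ab}$. So the second inequality, with (2) and (5), gives $\sum_{a,b}\log|\Omega_{ab}|=O(\Delta\lambda k)$.

A *state* of bin $a$ consists of:

- families $\mathcal X_{ab}\in\Omega_{ab}$ and $\mathcal X_{ba}\in\Omega_{ba}$ for all $b$, where $\mathcal X_{ab}$ consists of the members of $\mathcal X_{aa}$ that meet bin $b$;
- a set $X_i\subseteq A_i$ for each slot of the bin;
- for each terminal $x$ of the bin and each other slot $i$ with $x\in A_i$, a bit saying whether $x\in X_i$.

We require that these data cover each terminal of the bin exactly once, through the families $\mathcal X_{ba}$ and the slots. The cost of the state is that of $\mathcal X_{aa}$ and of the slots of the bin. States that agree on their common data form a solution, whose cost is the sum of their costs.

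For $a\ne b$, encode $\mathcal X_{ab}$ by its rank in $\Omega_{ab}$, using $\lceil\log|\Omega_{ab}|\rceil$ bits. Together with the membership bits, the common data take at most $N=O(\Delta\lambda k)$ bits, where we choose $N\ge k$. Each bit is common to exactly two bins. By (1), (5) and the first bound on $|\Omega_{ab}|$, each bin sees $O(L^7k/t)$ bits, hence at most $L^8N/t$.

Create one variable per bit. A state of the first of its two bins takes the variable if the bit is 1, and a state of the second takes it if the bit is 0. Let $\Psi_a$ be the sum, over the states of bin $a$, of $\zeta^{\mathrm{cost}}$ times the product of the variables taken. The states agree precisely when every variable is taken exactly once. So the sum we need is the coefficient in Lemma 7, with all $\Phi_a=1$ and $D=1$.

A coefficient of $\Psi_a$ is found in polynomial space by enumerating states and ranks. This takes time $2^{O(k\lambda/L)}$, including the membership tests in $\mathcal L$. Lemma 7 gives the exponent $O(N\lambda^{5/2}/\sqrt L)$, which dominates all the others.

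**Second bound.** Put
$$u=\big\lfloor(L/(\Delta\lambda))^{1/5}\big\rfloor\ge1,\qquad\sigma=\Delta u^3,\qquad s=u^2r .$$
Since $s\le L/12$, there is a multiple $Q$ of $s$ in $[L/12,L/6]$. Let $t=2^Q$. This time the variables are the terminals, and $N=k$. Call a piece *small* if it has at most $\sigma$ terminals, and *large* otherwise.

By (2), $\mathcal L$ contains at most $kB^\sigma$ small pieces. As $\sigma\lambda\le L$, we have $B^\sigma\le8k^3$, so we can store them in a list. Cut the list after every $\lceil3kB^\sigma/t\rceil$-th member and after every $\lceil3k/t\rceil$-th member of $\mathcal X^*$. This makes fewer than $t$ cuts, and we guess them among $2^{O(tL)}$ possibilities. We obtain $t$ intervals, possibly empty, each with at most $4kB^\sigma/t$ pieces.

Let $\Phi_a$ be the sum, over the families of at most $4k/t$ disjoint pieces of the $a$-th interval, of $\zeta^{\mathrm{cost}}$ times the product of the terminals covered. Its degree is at most $4\sigma k/t\le L^8k/t$. It uses at most $Dk/t$ variables, where $D=4\sigma B^\sigma\le k^4$.

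There are at most $k/\sigma$ large pieces in $\mathcal X^*$. Spread them evenly over the indices $e\in\{0,1\}^s$. We guess only the pairs formed by a group and an index $e$ such that the group meets a large piece assigned to $e$. There are at most $\Delta k/\sigma=k/u^3$ such pairs, out of at most $2^sk$. The number of guesses is thus at most $(3u^32^s)^{k/u^3}=2^{O(k\lambda/u)}$.

Let $Y_e$ be the union of the groups paired with $e$. We may require $|Y_e|\le\Delta M\lceil k/(\sigma2^s)\rceil\le2Mk/2^s$. Distribute the slots greedily over the indices $e$, with total scope size at most $2Mk/2^s$ for each.

Define $\Psi_e$ by summing over all choices of pairwise disjoint sets, consisting of one $X_i\subseteq A_i$ for each slot assigned to $e$ and any number of pieces inside $Y_e$. Each choice again contributes $\zeta^{\mathrm{cost}}$ times the product of the terminals covered. Then $\Psi_e$ uses at most $4Mk/2^s$ variables.

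Coefficients of $\Phi_a$ and $\Psi_e$ are found by enumeration, in time $2^{O(k/L)}$ and polynomial space. The coefficient of $\prod_{x\in S}x$ in the product is a sum over solutions, each counted at most $(2t)^k$ times. For the right guess it includes the fixed optimal solution. Since $\log D=O(\sigma\lambda)$ and $\Delta\lambda/L\le u^{-5}$, Lemma 7 gives the exponent
$$O\Big(k\lambda^2\Big(\sqrt{\Delta\lambda u^3/L}+1/u\Big)\Big)=O(k\lambda^2/u).$$
This dominates the cost of the guesses, and $1/u\le2(\Delta\lambda/L)^{1/5}$. □

## 4 Obtaining ratios close to 1 in subexponential time

Both schemas use the following algorithm, called `AdditiveSF`. Its input is an instance of MIN STEINER FOREST, a path $\pi$ on $S$ of cost $w$, and a rational $p\in(0,1]$.

1. If $w=0$, return $\pi$. If $k$ is below the constant of Sections 2 and 3, or if $p<\lambda^3/L$, solve the instance exactly. For this use Lemma 4, with cost $\mathrm{st}(X)$ for unions of classes and infinite cost for other sets.
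2. Let $j=\lceil k^{1/4}\rceil$. For every set of at most $j$ terminals, compute an optimal tree and shortcut it so that it has at most $2j$ vertices. Keep only the terminals and the vertices of these trees. (This is the lossy kernel of [15].)
3. For each plan of Lemma 3:

   (a) Make every cost above $w$ infinite, and replace each other cost $\gamma$ by $\lceil\gamma k/(pw)\rceil$.

   (b) Solve the resulting instance by the faster algorithm of Proposition 1.

   (c) If its value is finite, build the edge set of Lemma 1.
4. Return a spanning forest of the cheapest edge set found.

**Proposition 2** *For $k\ge3$, `AdditiveSF` returns a feasible forest of cost at most $\mathrm{opt}+6pw$, in time $O^*(2^{O(k\,\eta(k,p))})$ and polynomial space.*

*Proof.* Step 1 is exact and takes time $O^*(2^{O(k)})$. This is within the bound, since $p<\lambda^3/L$ implies $\eta(k,p)\ge1$. In the other case, feasibility follows from Lemma 1.

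Step 2 takes time $O^*(2^{O(k^{1/4}L)})$ and leaves at most $2^{k^{1/3}}$ vertices, so Lemma 3 applies. It only marks vertices of $G$, so its space is polynomial. The rounded costs are at most $\lceil k/p\rceil\le k^2$, and each is computed on demand in time $O^*(2^{O(k^{3/5})})$. Substituting $\Delta=O(\lambda/p)$ in Proposition 1 gives the exponent $O(k\,\eta(k,p))$. This absorbs the oracle calls and the $2^{O(k/L)}$ plans.

It remains to bound the cost. By Fact 2, applied to each tree of an optimal forest, Step 2 increases the optimum by at most $\mathrm{opt}/\lfloor\log j\rfloor\le8w/L\le pw$. Lemma 3 loses at most $4pw$ more. Its solution has at most $k$ sets, none of cost above $w$, so rounding loses at most $pw$. □

### 4.1 MIN STEINER TREE

**Proposition 3** *For $k\ge3$, arbitrary nonnegative costs and any rational $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximation for* MIN STEINER TREE *can be computed deterministically in time $O^*(2^{O(k\,\eta(k,\epsilon))})$ and polynomial space. In particular, the time is:*

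- *$O^*\big(2^{O(k(\log\log k)^5/\sqrt{\log k})}\big)$ for every fixed $\epsilon$;*
- *$O^*(2^{o(k)})$ for $\epsilon=(\log k)^{-a}$, for every constant $0<a<1$.*

*Proof.* A minimum spanning tree on $S$ costs at most $2\,\mathrm{opt}$. Doubling and shortcutting it gives a path $\pi$ with $w\le4\,\mathrm{opt}$. Run `AdditiveSF` with $p=\epsilon/24$, and keep the tree containing $S$. □

**Remark 1** An error $o(1/\log k)$ would have consequences for SET COVER. Given an instance with $k-1$ elements, join a root to every set and every set to its elements, with unit costs. Take the root and the elements as terminals. A Steiner tree using $j$ sets costs $k-1+j$, and these sets form a cover. Hence ratio $1+\epsilon$ gives a cover with at most $2\epsilon k$ more sets than the optimum. For $\epsilon=o(1/\log k)$, this is a $(1+o(1))$-approximation whenever the sets have size $O(\log k)$. Such sizes are beyond the range of the subexponential algorithms of [6, 14].

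### 4.2 MIN STEINER FOREST

Here a path through all the terminals may cost much more than the optimum, so we first split the instance.

**Proposition 4** *For $k\ge3$, arbitrary nonnegative costs and any rational $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximation for* MIN STEINER FOREST *can be computed deterministically in time $O^*(2^{O(k\,\eta(k,\epsilon^2))})$ and polynomial space. This is $O^*(2^{o(k)})$ for every fixed $\epsilon$, and for $\epsilon=(\log k)^{-a}$ with any constant $0<a<1/2$.*

*Proof.* Apply Fact 3 with $\delta=\epsilon/2$. Doubling and shortcutting the trees $T_i$ gives a path on the terminals of each subinstance. Their costs satisfy $\sum_iw_i\le20\,\mathrm{opt}/\epsilon$. Run `AdditiveSF` on each subinstance with $p=\epsilon^2/240$, and return a spanning forest of the union of the outputs.

There are polynomially many subinstances, and those with at most two terminals are trivial. For $3\le k'\le k$ we have $k'\eta(k',p)=O(k\,\eta(k,p))$, which gives the running time. The cost is at most
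$$\sum_i(\mathrm{opt}_i+6pw_i)\le(1+\epsilon/2)\,\mathrm{opt}+(\epsilon/2)\,\mathrm{opt}=(1+\epsilon)\,\mathrm{opt}.$$
□
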